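# The Dynamics Shared by DTML and GDDL on Finite Epistemic Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two general frameworks describe change in epistemic social networks: the action models of dynamic term-modal logic (DTML) and the operators of General Dynamic Dynamic Logic (GDDL). Occhipinti Liberman and Rendsvig asked which dynamics they share. We answer this for finite models of arbitrary size, with rigid names and symmetric, irreflexive networks, and for updates that keep the agents and stay within this class. The shared updates are exactly the action models with hybrid-logical conditions. A DTML action model is among them iff it preserves hybrid bisimilarity, which is undecidable. In contrast, it is decidable whether a GDDL operator is among them, and an equivalent DTML action model can then be computed. When all agents are named, every DTML action model is GDDL encodable, and with at least two agents the reverse encodability problem is EXPTIME-complete.

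## 1 Introduction

Logics for social networks describe how the properties, links and knowledge of agents change together. Many are built for specific updates, such as the diffusion and learning of [5]. Two frameworks aim to cover many updates at once. *General Dynamic Dynamic Logic* (GDDL, [3]), applied to networks in [4], redefines the relations of a model by regular programs. *Dynamic term-modal logic* (DTML, [1,2]) uses action models with first-order modal conditions. Occhipinti Liberman and Rendsvig [1] report that DTML emulates the examples of [4], and leave open the characterization of equi-expressive fragments. The question bears on completeness, since an update encoded in DTML inherits its reduction axioms.

This paper answers the question in both directions. We work with finite models that have rigid names and symmetric, irreflexive networks. Updates must keep the agents and return such models. A single encoding must work for all network sizes.

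- A DTML action model is GDDL encodable iff it preserves hybrid bisimilarity, iff it is equivalent to a *hybrid action model*, which belongs to both frameworks (Theorem 1).
- It is decidable whether a GDDL operator is DTML encodable, and an encoding can be computed (Theorem 2). No bound on the events or formulas of the encoding is assumed.
- When all agents are named, as in the technical results of [1], DTML is contained in GDDL. With at least two agents, DTML encodability is then EXPTIME-complete (Theorem 3).

Update formalisms have previously been compared for a fixed set of agents [6,7], and action emulation [8] compares two given action models. Theorem 1 is a safety theorem in the sense of van Benthem [9]. Its proof combines Otto's finite covers [10] with Fine's use of homogeneous models to eliminate *de re* modality [11].

The closest precedents for Theorem 2 decide whether fixpoint formulas can be defined or separated by basic modal formulas [12,13]. Two further difficulties arise here. An update may be encodable although its conditions are not first-order. Also, the hybrid language quantifies over all agents, so no part of a network is too distant for it to inspect. We deal with the second point by adapting pointlike sets [15] and the pumping of loops used for locally testable word languages [14].

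Sec. 2 presents the frameworks, with examples. Sec. 3 treats encodings in GDDL, and Sec. 4 encodings in DTML. Sec. 5 concludes.

## 2 Models, Languages and Updates

### 2.1 Epistemic Networks

Fix a countably infinite set of atoms and a finite set $Nom$ of nominals.

**Definition 1.** A **model** $M=(A,W,(N_w),(\sim_a),g,V)$ has finite non-empty sets $A$ of agents and $W$ of worlds. Each $N_w$ is a symmetric, irreflexive relation on $A$, and each $\sim_a$ is an equivalence relation on $W$. The map $g:Nom\to A$ names agents, and $V(p)\subseteq W\times A$ for each atom $p$.

The **points** of $M$ are the pairs $(w,a)$. They carry three relations:

- $(w,a)\,K\,(v,a)$ iff $w\sim_a v$;
- $(w,a)\,N\,(w,b)$ iff $N_w(a,b)$;
- $(w,a)\,U\,(w,b)$ for all $a,b$.

**PDL formulas** and **programs** are interpreted on points as usual. With $i\in Nom$, they are given by
$$\varphi::=p\mid i\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\pi\rangle\varphi,\qquad \pi::=K\mid N\mid U\mid\varphi?\mid\pi;\pi\mid\pi\cup\pi\mid\pi^*.$$
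The star-free formulas are called **hybrid**. They match the hybrid language of [1], with $@_i\varphi=\langle U\rangle(i\wedge\varphi)$. Bisimilarity of points refers to $K,N,U$, atoms and nominals.

**Term-modal formulas** are built from $p(t)$, $N(t,t')$ and $t\doteq t'$ by Boolean connectives, $\forall x$ and $K_t$. Terms are variables or nominals, and variables range over $A$. The formula $K_t\varphi$ holds at $w$ iff $\varphi$ holds at all $v\sim_a w$, where $a$ is the value of $t$.

### 2.2 Action Models and Operators

Both kinds of update have a finite set $E$ of events, some of them designated, and change finitely many atoms. The **product** of a model with an update has as worlds the pairs $(w,e)$ such that $\mathsf{pre}(e)$ holds at $w$.

**Definition 2.** A **DTML action model** has term-modal sentences $\mathsf{pre}(e)$ and formulas $Q(e,e')(x)$, $\mathsf{post}(e,p)(x)$ and $\mathsf{post}(e,N)(x,y)$. The postconditions, evaluated at $w$, define the atoms and the network at $(w,e)$. Moreover, $(w,e)\sim_a(v,e')$ iff $w\sim_a v$ and $Q(e,e')$ holds of $a$ at $w$.

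Variables in postconditions let an update affect unnamed agents. The ground postconditions of [1] are a special case, to which we return after Theorem 2.

**Definition 3.** A **GDDL operator** has PDL formulas $\mathsf{pre}(e)$, of the form $\langle U\rangle\varphi$, PDL formulas $\mathsf{post}(e,p)$, and programs $\kappa(e,e')$ and $\nu(e)$. For points $x,y$ of the model, the product has

- $p$ true at $(x,e)$ iff $\mathsf{post}(e,p)$ holds at $x$;
- $(x,e)K(y,e')$ iff $x\,\kappa(e,e')\,y$;
- $(x,e)N(y,e)$ iff $x\,\nu(e)\,y$.

This is the matrix form of the operators of [3,4] that keep agents and names. There, programs move both within the model and among finitely many events. Kleene's theorem turns such a program into a matrix of programs on the model, and every matrix arises in this way.

The **result** of an update at $(M,w)$ is the part of the product generated from $(w,e)$, for a designated $e$ whose precondition holds at $w$. If there is no such $e$, the result is undefined. All given updates are assumed **admissible**: at most one designated event applies, and every result is a model with the agents and names of $M$. In particular, the new $K$ keeps the agent and the new $N$ keeps the world.

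**Definition 4.** Two updates are **equivalent** if at every $(M,w)$ both are undefined, or their results satisfy the same hybrid formulas at each agent. An update is **encodable** in a framework if it is equivalent to an update of that framework.

The choice of the hybrid language here is immaterial.

**Proposition 1.** *The results of equivalent updates are linked by a **tracking bisimulation**. This is a bisimulation on worlds, for all $\sim_a$, that relates only pairs $(v,e),(v,f)$ with the same origin $v$, valuation and network. Hence the results satisfy the same term-modal formulas.*

*Proof.* Give each point of $M$ its own atom, mentioned by neither update. The products are otherwise unaffected. As they are finite, hybrid equivalence is a bisimulation on their points, and it relates only points with the same origin. If it relates $((v,e),a)$ to $((v,f),a)$ for one agent $a$, then by $U$ it does so for all agents. By $N$, the two networks then coincide. These pairs of worlds form a tracking bisimulation, and still do so when the original valuation is restored. ∎

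**Definition 5.** A **hybrid action model** is a star-free operator in which each $\kappa(e,e')$ has the form $\theta(e,e')?;K$, and no $\nu(e)$ uses $K$ outside tests.

The standard translation turns a hybrid action model into a DTML action model with the same products. So these updates belong to both frameworks.

### 2.3 Examples

**Example 1 (De Dicto and De Re).** The public announcement of $K_i\exists x\,p(x)$ is a hybrid action model. The announcement of $\exists xK_i\,p(x)$ is not GDDL encodable. To see this, take a single world with two unnamed agents, of whom one is the only agent with $p$. The sentence is true there, and false in the bisimilar models built in Prop. 2.

**Example 2 (Five Obstacles).** None of the following one-event operators is DTML encodable. Here $i$ and $j$ name different agents.

| Effect | Operator | Test failed in Sec. 4 |
|---|---|---|
| $i$ trades her knowledge for that of $j$ | $K:=(i?;U;j?;K;U;i?)\cup(\neg i?;K)$ | First, (T1) |
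| Everyone learns everything | $K:=\top?$ | First, (T2) |
| Links span unbounded distances | $N:=N\cup(p?;N^*;\neg p?)\cup(\neg p?;N^*;p?)$ | First, (T3) |
| $p$ spreads through components | $p:=\langle N^*\rangle p$ | Second |
| Each agent learns whether she has $p$ | $K:=(p?;K;p?)\cup(\neg p?;K;\neg p?)$ | Third |

The last is the link-cutting program from which [4] builds its messages. It can be encoded for each fixed set of named agents, but not for all sizes at once.

**Example 3 (Harmless Iteration).** Let $\theta=\langle U\rangle[N^*]p$. Take three events that nobody can tell apart. The designated one sets $q:=\top$, and the others set $q:=\theta$ and $q:=\neg\theta$. Although $\theta$ is not first-order, the operator is equivalent to one with just the events $q:=\top$ and $q:=\bot$.

## 3 Encoding DTML Action Models in GDDL

We adopt two conventions for the proofs.

First, the **profile** of a model records which nominals corefer and whether some agent is unnamed. There are finitely many profiles, each defined by a hybrid formula. Encodings for different profiles can be combined by disjoint union. We therefore fix a profile and identify coreferring nominals. Let $u$ be the formula "I am unnamed".

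Second, we treat $n_i:=\langle N\rangle i$ as primitive, and let $F$ be $N$ restricted to unnamed agents. Then
$$N=F\cup\bigcup_i\big((n_i?;U;i?)\cup(i?;U;n_i?)\big),$$
so programs may be written over $K,U,F$. Atoms, nominals and the $n_i$ are called **letters**.

### 3.1 Structures and Generic Covers

**Definition 6.** A **frame** is a non-empty set with equivalence relations $K,U$ and a symmetric relation $F\subseteq U$. Its $U$-classes are called **worlds**, and its $K$-classes **cells**. A **structure** is a frame with a valuation of the letters such that:

- each world has exactly one point for each nominal, and these points are distinct;
- each world has unnamed points iff the profile says so;
- $K$ preserves nominals, and $F$ relates only unnamed points;
- the $n_i$ describe a symmetric, irreflexive relation on the named points of each world.

A **cover** is a surjective bounded morphism.

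Every model is a structure. Structures may also be infinite, have $F$-loops, or have a cell that meets a world twice. Covers preserve PDL formulas, and paths of programs can be projected and lifted along them.

**Proposition 2.** *For each finite structure $\mathcal X$ and $r\ge2$ there are a model $M^*$ and a cover $h:M^*\to\mathcal X$ that is **$r$-generic**:*

1. *$F$ has no cycle of length at most $r$.*
2. *Each $F$-edge from $h(s)$ has at least $r$ lifts starting at $s$.*
3. *Each unnamed point in the world of $h(s)$ has lifts in at least $r$ different $F$-components of the world of $s$.*
4. *Each permutation of the unnamed agents extends to an automorphism of $M^*$. If the permutation fixes $a$, the automorphism maps each world into its own $\sim_a$-class.*

*Proof.* For a world $C$ of $\mathcal X$, take vertices $(x,j,\epsilon)$ with $x\in C$ unnamed, $1\le j\le r$ and $\epsilon\in\{0,1\}$. Join $(x,j,0)$ to $(y,j',1)$ whenever $xFy$. Every finite graph has a finite covering graph of girth above $r$ (see [10]), so replace the graph by such a covering. Take at least $r$ disjoint copies, choosing the numbers of copies so that all $C$ yield graphs of equal size. Add the named points of $C$, and call the result $G_C$.

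Let $A\supseteq Nom$ have this common size. The worlds of $M^*$ are the pairs $(C,\sigma)$, where $\sigma:A\to G_C$ is a bijection that respects names. Let $h((C,\sigma),a)$ be the point of $C$ below $\sigma(a)$. Pull $F$ back along $\sigma$ and the letters along $h$; together they determine the network. Put $w\sim_a v$ iff $h(w,a)\,K\,h(v,a)$.

Since $K$ preserves nominals, every $y$ in the cell of $h(w,a)$ is $h(v,a)$ for some $v$. So $h$ is a cover, and 1–3 hold by construction. A permutation $\rho$ acts by $(C,\sigma)\mapsto(C,\sigma\rho^{-1})$, which gives 4. ∎

### 3.2 Eliminating Quantifiers and De Re Knowledge

**Proposition 3.** *For term-modal formulas $\varphi(x)$ and $\psi(x,y)$ there are a hybrid formula $\theta$ and a star-free program $\pi$, without $K$ outside tests, such that in all $r$-generic covers with $r$ large enough:*

1. *$\varphi$ is equivalent to $\theta$;*
2. *$h(s)\,\pi\,z$ iff $\psi(s,t)$ holds for some $t$ in the world of $s$ with $h(t)=z$.*

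*Proof.* View each world as a first-order structure, with the relation $F$ and a unary predicate for every hybrid formula. We first prove the claims for first-order formulas in this vocabulary.

Let $T$ consist of the sentences true in all worlds of all $r$-generic covers, for all sufficiently large $r$. In a model of $T$, the graph $F$ is a forest, and named points are unique and isolated. The predicates respect the Boolean connectives, $\langle F\rangle$ and $\langle U\rangle$. A point with one $\theta$-neighbor has infinitely many. If an unnamed $\theta$-point exists, there are such points arbitrarily far from any finite set.

Call a set *convex* if it contains the path between any two of its points that are connected. Between two $\omega$-saturated models of $T$, the isomorphisms of finite non-empty convex sets have the back-and-forth property:

- A new point connected to the domain is added one edge at a time. Saturation supplies an unused neighbor with the right predicates.
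- An unnamed point in a new component is matched in a new component, again by saturation.
- A point named $i$ is matched with its namesake. Their predicates agree because the formulas $\langle U\rangle(i\wedge\theta)$ do.

So the first-order type of a point is determined by its predicates, and compactness gives 1. Likewise, $\psi(x,y)$ is $T$-equivalent to a finite disjunction of formulas of two forms:

- there is a path $x=x_0,\dots,x_j=y$ with $\theta_l(x_l)$ for each $l$;
- $\theta(x)\wedge\theta'(y)$ holds and the distance from $x$ to $y$ exceeds $d$.

In the second form we may assume that $\theta$ and $\theta'$ decide all nominals and do not assert the same one. Replace the first form by $\theta_0?;F;\dots;F;\theta_j?$ and the second by $\theta?;U;\theta'?$. Their union satisfies 2, because walks lift to paths and unnamed points lift to other components.

It remains to eliminate the operators $K_t$, by induction. By introducing a variable for $t$, it suffices to treat $K_x\chi(x,\bar y)$ with $\chi$ first-order. Let $\varepsilon(x,\bar y)$ be a complete description of the equalities among $x,\bar y$ and the nominals. By Prop. 2(4), a tuple satisfying $\varepsilon$ satisfies $K_x\chi$ iff it satisfies $K_x\forall\bar y(\varepsilon\to\chi)$. Indeed, a counterexample to the latter formula can be moved onto the given tuple by a permutation fixing $x$.

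By 1, the formula $\forall\bar y(\varepsilon\to\chi)$ is equivalent to a hybrid $\theta_\varepsilon$. So $K_x\chi$ is equivalent to the first-order formula $\bigvee_\varepsilon\big(\varepsilon\wedge([K]\theta_\varepsilon)(x)\big)$. ∎

### 3.3 The Common Fragment

**Theorem 1.** *For an admissible DTML action model $\Delta$, the following are equivalent over the models of Def. 1.*

1. *$\Delta$ is GDDL encodable.*
2. *At bisimilar points, $\Delta$ is undefined at both or has bisimilar results.*
3. *$\Delta$ is equivalent to a hybrid action model.*
4. *For each hybrid $\varphi$, "the result of $\Delta$ is defined and satisfies $\varphi$" is expressed by a hybrid formula.*

*It is undecidable whether these conditions hold.*

*Proof.* That 3 implies 1 is immediate, and 1 implies 2 because PDL is safe for bisimulation. That 3 implies 4 follows by the usual reduction: after $e$, the modality $\langle N\rangle$ becomes $\langle\nu(e)\rangle$, and $\langle K\rangle$ becomes a disjunction over $e'$ of the $\langle\kappa(e,e')\rangle$. That 4 implies 2 holds because hybrid equivalence on finite models is bisimilarity.

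Assume 2. Obtain $\Delta^\flat$ by replacing each condition of $\Delta$ as in Prop. 3. Given $M$, take a sufficiently generic cover $h:M^*\to M$. By Prop. 3, the map $(s,e)\mapsto(h(s),e)$ is a bounded morphism from the product of $M^*$ with $\Delta$ onto the product of $M$ with $\Delta^\flat$. Thus the result of $\Delta^\flat$ at $h(s)$ is bisimilar to that of $\Delta$ at $s$. By 2, it is bisimilar to that of $\Delta$ at $h(s)$.

Moreover, $\Delta^\flat$ is admissible. Its designated preconditions remain exclusive, and its new $K$ is a bounded morphic image of an equivalence relation. By the proof of Prop. 1, its new networks are networks produced by $\Delta$. This proves 3.

For undecidability, take a first-order sentence $\chi$ about graphs. Announce that the unnamed agents form a model of $\chi$ and that exactly one of them has $p$. If $\chi$ has no finite model, the update is nowhere defined and satisfies 2. Otherwise it is defined on some model but not on a generic cover of it. Now apply Trakhtenbrot's theorem that finite satisfiability is undecidable. ∎

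## 4 Encoding GDDL Operators in DTML

By Theorem 1, an operator is DTML encodable iff it is equivalent to a hybrid action model. We decide this by three successive tests. The first simplifies the programs, the second removes iteration from the conditions, and the third produces edge-conditions.

Operators act on structures just as on models. A pair $(x,e)$ in a product is **active** if it can be reached by $K$ and $U$ from a pair with a designated event. Active pairs lift along covers. By Prop. 2, the new $K$ is therefore an equivalence relation on the active pairs over any finite structure.

### 4.1 Types

Represent programs by finite automata over $K,U,F$ and tests, and write $\pi_q$ for $\pi$ started in state $q$. A **step** is a transition other than a test.

Let $\Psi$ be a finite set of formulas. Add the nominals, the $n_i$ and $u$. Close under subformulas, tests included, and under passing from $\langle\pi\rangle\varphi$ to $\langle\pi_q\rangle\varphi$. Next add $\langle K\rangle\psi$, $\langle U\rangle\psi$ and $\langle F\rangle\psi$ for each $\psi$ obtained. Finally add $i\wedge\psi$ and $\langle U\rangle(i\wedge\psi)$ for each $\psi$ obtained so far. Call the resulting set $\Phi$.

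**Definition 7.** A **type** is the set of formulas of $\Phi$ true at some point of some structure. The **type structure** $\mathbb T(\Psi)$ consists of all types, with:

- $\tau K\tau'$ iff they have the same nominals and the same formulas $\langle K\rangle\psi$;
- $\tau U\tau'$ iff they have the same formulas $\langle U\rangle\psi$;
- $\tau F\tau'$ iff they are unnamed and $U$-related, and whenever $\langle F\rangle\psi\in\Phi$ and one contains $\psi$, the other contains $\langle F\rangle\psi$.

The formulas $\langle U\rangle(i\wedge\psi)$ ensure that each world has a single type named $i$. The map $\mathrm{tp}$ from the points of a structure to their types is a homomorphism.

**Proposition 4.** *Let $\lambda$ be a homomorphism from a structure to $\mathbb T(\Psi)$ that respects the letters in $\Phi$. Suppose that each $\langle\pi\rangle\varphi\in\lambda(x)$ is **fulfilled**: a $\pi$-path leads from $x$ to some $y$ with $\varphi\in\lambda(y)$, its tests being read from $\lambda$. Then $\lambda=\mathrm{tp}$. In particular, each point of $\mathbb T(\Psi)$ is its own type.*

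*Proof.* Use induction on formulas, as in [16]. Fulfilment shows that a diamond in a label is true. Conversely, go backwards along a path witnessing a true diamond. By Def. 7, each remaining diamond $\langle\pi_q\rangle\varphi$ belongs to the current label. The identity on $\mathbb T(\Psi)$ fulfils all diamonds, since $\mathrm{tp}$ maps witnessing paths to witnessing paths. ∎

The type structure is computed in time exponential in $|\Phi|$ by Pratt's method [17]: start with all locally consistent sets, and repeatedly delete those with an unfulfilled diamond.

### 4.2 The First Test: Normal Operators

**Definition 8.** An operator is **normal** if each $\kappa(e,e')$ is a finite union of programs $\theta?;K;\theta'?$, and each $\nu(e)$ is a finite union of **jumps** $\theta?;U;\theta'?$ and **chains** $\theta_0?;F;\dots;F;\theta_j?$. Its tests, preconditions and postconditions are its **conditions**. They may be arbitrary PDL formulas.

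Replacing a part $\theta?;F;\theta'?;F;\theta''?$ of a chain by $(\theta\wedge\langle F\rangle\theta'\wedge\theta'')?$ gives a shorter chain that defines a subrelation. We always close the chains of $\nu(e)$ under this **folding**.

Let $\Gamma$ be any operator. A path from an unnamed point is **internal** if all its steps are $K$-steps. A path from a point named $i$ is internal if its $K$-steps are taken at points named $i$ and it ends at such a point. The ends of an internal path lie in one cell.

Let $\kappa^+(e,e')$ relate the ends of those internal $\kappa(e,e')$-paths that contain a $K$-step. This relation has the form required by Def. 8. To see this, let the PDL formula $t_{qq'}$ say that an internal path without $K$-steps takes the automaton from $q$ to $q'$. For an initial state $q_0$, an accepting state $q_f$, and distinct $K$-transitions $q_l\to q_l'$ with $1\le l\le j$, form
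$$\Big(t_{q_0q_1}\wedge\bigwedge_{l<j}\langle K\rangle t_{q'_lq_{l+1}}\Big)?\,;\,K\,;\,t_{q'_jq_f}?.$$
Then $\kappa^+(e,e')$ is the union of these programs.

Similarly, let $J(e)$ relate the ends of the $\nu(e)$-paths that contain a $U$-step and no $K$-step. This is a union of jumps, one for each $U$-transition. The first test says that the transition can be reached from the start. The second says that it can be reached backwards from the end, which is expressible because $U$ and $F$ are symmetric. The same rewriting makes every hybrid action model normal and keeps it star-free.

Let $\mathbb T$ be the type structure for the formulas of $\Gamma$, the $t_{qq'}$ and the tests of the $J(e)$.

**Definition 9.** $\Gamma$ is **tame** if, for each active pair $(x,e)$ over $\mathbb T$:

- **(T1)** every $\kappa(e,e')$-path from $x$ to a point satisfying $\mathsf{pre}(e')$ is internal;
- **(T2)** the ends of every such path are related by $\kappa^+(e,e')$;
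- **(T3)** there is a bound on the number of steps of those $\nu(e)$-paths from $x$ that take only $F$-steps and whose ends are not related by $J(e)$.

Conditions (T1) and (T2) are relatives of perfect recall and no miracles [19].

**Proposition 5.** *An operator is equivalent to a normal one iff it is tame. Tameness is decidable, and the normal operator can be computed.*

*Proof.* For a model $M$, let $M^\square$ have worlds $W\times\{0,1\}^A$. Put $(w,z)\sim_b(v,z')$ iff $w\sim_b v$ and $z,z'$ agree outside $b$. Then $M^\square$ covers $M$, and a lifted path may flip bit $b$ at any $K$-step of agent $b$.

It follows that no path creating a network link at an active pair has a $K$-step. Flipping a bit there would link different worlds, against admissibility.

Suppose $\Gamma$ is tame, with a common bound $\ell$ in (T3). Replace $\kappa$ by $\kappa^+$. Replace $\nu(e)$ by $J(e)$ together with chains for its paths that consist of at most $\ell$ $F$-steps. This adds no edges. It removes none at active pairs of any model, since $\mathrm{tp}$ preserves paths, tests and activity. So the results are unchanged.

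Conversely, let $\Gamma$ be equivalent to a normal $\Delta$. Lift the paths in question to a model $M$ that covers $\mathbb T$.

*(T1).* Suppose a path of an unnamed agent has a $U$- or $F$-step. The last such step lands on that agent, by admissibility. In a generic cover this step has two lifts, so some lift of the path ends at a different agent. This contradicts admissibility.

Suppose a path of a named agent $a$ has a $K$-step of some $b\ne a$. Flip bit $b$ at that step. Then the new $\sim_a$ relates worlds whose origins were not related by $\sim_a$. This cannot happen under $\Delta$, which contradicts Prop. 1.

*(T2).* Let $(w,e)\sim_a(v,e')$ in a result. In $M^\square$, write $w_0$ for $w$ with all bits zero, and $w_1$ for $w$ with only bit $a$ set. Under $\Delta$, reflexivity gives $(w_0,f)\sim_a(w_1,f)$ whenever $(w_0,f)$ is in the result, since the two copies of $w$ satisfy the same conditions. By Prop. 1, under $\Gamma$ we have $(w_0,e)\sim_a(w_1,e'')$ for some $e''$.

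Hence $(w_1,e'')\sim_a(v_0,e')$, by a path with a $K$-step of $a$. Flipping the bit from that step onwards gives $(w_1,e'')\sim_a(v_1,e')$. So $(w_0,e)\sim_a(v_1,e')$. The witnessing path contains a $K$-step, and its projection is as required.

*(T3).* Take a $\nu(e)$-path of $j$ $F$-steps, where $j$ exceeds the lengths of the chains of $\Delta$. Lift it without backtracking to a generic cover of girth above $2j$. Its ends $s,t$ are at distance $j$, so the matching event of $\Delta$ links them by a jump. That jump also links $s$ to a lift $t'$ of $h(t)$ in another component. Thus $\nu(e)$ links $s$ to $t'$, which needs a $U$-step. So $h(s)\,J(e)\,h(t)$.

Finally, (T1)–(T3) are reachability and cycle tests in products of $\mathbb T$ with the automata. If a bound exists in (T3), the size of the product is one. ∎

### 4.3 Comparing Normal Operators

Let $\Gamma$ be normal, and let $\lambda$ be a homomorphism from a frame $\mathcal Y$ to a structure. Regard a condition as true at $y\in\mathcal Y$ when it is true at $\lambda(y)$.

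**Definition 10.** The **unfolding** $\Gamma[\lambda]$ is the following transition system.

- Its states are the pairs $(C,e)$, where $C$ is a world of $\mathcal Y$ satisfying $\mathsf{pre}(e)$. A state is initial if $e$ is designated.
- For $x\in C$ and $y\in C'$, there is a transition $(C,e)\xrightarrow{x,y}(C',e')$ iff $x\,\kappa(e,e')\,y$.
- The **outcome** of $(C,e)$ records $C$, the new atoms at its points, the pairs related by a jump of $\nu(e)$, and the **linked** $F$-walks. A walk is linked if it matches a chain of $\nu(e)$ or its ends are related by a jump.

Outcomes list the atoms mentioned by the operators under comparison. Two unfoldings over $\mathcal Y$ **agree** if at each world both lack an initial state, or their initial states are bisimilar with respect to transitions and outcomes.

Agreement is transitive. It is also preserved by composing both maps with a homomorphism $\mathcal Y'\to\mathcal Y$, because transitions and outcomes over $\mathcal Y'$ are inverse images of those over $\mathcal Y$.

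**Proposition 6.** *For normal $\Gamma$ and $\Delta$, the following are equivalent:*

1. *$\Gamma$ and $\Delta$ are equivalent;*
2. *$\Gamma[\mathrm{id}]$ and $\Delta[\mathrm{id}]$ agree over the type structure for all their conditions;*
3. *they agree over every structure.*

*Proof.* Composition with $\mathrm{tp}$ gives 3 from 2. Over a model, agreement gives a tracking bisimulation, so 3 implies 1.

Assume 1, and let $\ell$ bound the lengths of all chains. Take a generic cover of the type structure, with girth above $2\ell$. Relate $(C,e)$ to $(C,f)$ if a tracking bisimulation between results relates $(w,e)$ to $(w,f)$ for some $w$ above $C$. Transitions lift, so only the outcomes need checking. The atoms clearly agree.

For jumps, lift the two points to different $F$-components. The lifts become neighbors iff a jump relates them. Such lifts exist unless both points are the same named point, and then irreflexivity excludes a jump on either side.

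Suppose a walk matches a chain of $e$, and no jump relates its ends. Lift it without backtracking. Its ends become neighbors, so some walk between them matches a chain of $f$. By folding, we may assume that this walk does not backtrack either. By the girth condition, the two walks coincide. The argument is symmetric in $e$ and $f$. ∎

### 4.4 Types That Hybrid Formulas Cannot Separate

Fix a type structure $\mathbb T$. Two points are **$m$-equivalent** if they satisfy the same formulas of modal depth at most $m$ in $K,U,F$ and the letters of $\Phi$. Equivalently, they are $m$-bisimilar. We want to find the types that have $m$-equivalent realizations for every $m$.

The difficulty lies within single worlds. A path that fulfils a diamond may be much longer than $m$. Yet $U$ sees all its points, so each of them needs a counterpart in the other model. These counterparts must be replaced along the way, and the definitions below record such replacements.

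A **bundle** is a non-empty set $S$ of types that agree on letters. Write $S\to_R S'$ if every member of $S$ has an $R$-successor in $S'$.

- There is a **tight** $R$-step between $S$ and $S'$ if $S\to_R S'$ and $S'\to_R S$.
- There is a **slack** $F$-step between them if there is a tight $U$-step, and exactly one of $S\to_F S'$ and $S'\to_F S$ holds.

A **marked bundle** is a pair $(S,\tau)$ with $\tau\in S$. An $R$-step between marked bundles also requires the marks to be $R$-related. Let $b$ be the number of marked bundles times the number of automaton states.

**Definition 11.** A **route** for $\langle\pi\rangle\varphi$ is a finite run of $\pi$ along steps between marked bundles, with tests read from the marks. Each slack step must be immediately preceded by $b$ tight $F$-steps.

A route is **successful** if it ends in an accepting state with $\varphi$ in the mark. It **changes knower** if it has two successive $K$-steps that have another step between them and are not both taken at the same nominal. It is **advancing** if it changes knower and ends in a state $q$ with $\langle\pi_q\rangle\varphi$ in the mark.

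A family $\mathcal S$ of bundles is **self-supporting** if, whenever $\tau\in S\in\mathcal S$, each diamond in $\tau$ has a successful or advancing route from $(S,\tau)$ within $\mathcal S$.

The existence of such a route is a finite reachability problem. So the largest self-supporting family $\mathcal S$ can be computed by repeatedly deleting bundles that lack one. Define the **pair frame**
$$\mathbb P=\{(\tau_1,\tau_2):\{\tau_1,\tau_2\}\in\mathcal S\},$$
with componentwise relations and projections $\lambda_1,\lambda_2:\mathbb P\to\mathbb T$.

**Proposition 7.** *One can compute a $k$ such that the types of any two $k$-equivalent points form a pair in $\mathbb P$.*

*Proof.* Let $\mathcal S_m$ consist of the bundles whose members have pairwise $m$-equivalent realizations. These finite families decrease with $m$, so they are constant from some $k$ on. We show that $\mathcal S_k$ is self-supporting.

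Let $\tau\in S\in\mathcal S_k$, and choose $m$-equivalent realizations for a large $m$. Call the realizations of the other members *companions*. For a diamond in $\tau$, take a witnessing path with the fewest steps. If it changes knower, cut it just after the first change.

All remaining $K$-steps, except possibly the last, lie in one cell. By minimality, no two of these end in the same automaton state. The same holds for the $U$-steps in each stretch without $K$-steps. So the numbers of $K$-steps, $U$-steps and maximal $F$-segments are bounded independently of $m$.

Let each companion answer each step of the path, at the cost of one degree of equivalence. The types of the current point and its companions form a bundle, and these bundles move by tight steps.

On a long $F$-segment we replace companions as follows. Suppose that at its start the companions $y_1,\dots,y_t$ are $d$-equivalent to the current point. For any point $x$ of the segment, the world of each $y_j$ contains a point $(d-1)$-equivalent to $x$. Call these points a *fresh team* for $x$. Take $b$ tight steps, and add a fresh team on arriving after the next step. Take $b$ more tight steps, and drop the older team during the next step. Repeat.

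The worlds of $\mathbb T$ represented in the bundle never change. So adding or dropping a team is a tight or slack step. No team follows more than $3(b+1)$ steps of the segment. The whole segment therefore costs at most $3b+4$ degrees, whatever its length.

The total cost is thus bounded independently of $m$. For large $m$ all bundles used lie in $\mathcal S_k$, and they form a successful or advancing route. Hence $\mathcal S_k\subseteq\mathcal S$.

To compute a suitable $k$, try $0,1,2,\dots$. Each candidate can be checked in the type structure for $\Phi$ together with the finitely many inequivalent formulas of that depth. ∎

The converse holds for all pairs at once.

**Proposition 8.** *For each $m$ there are structures $\mathcal X_1,\mathcal X_2$ and homomorphisms $h_j:\mathbb P\to\mathcal X_j$ such that $\mathrm{tp}\circ h_j=\lambda_j$, and $h_1(y)$ is $m$-equivalent to $h_2(y)$ for all $y\in\mathbb P$.*

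*Proof.* All bundles below come from $\mathcal S$.

*Completing a world.* A *seed* is a finite non-empty graph, with loops allowed, whose vertices carry pairwise $U$-related marked bundles. Its edges are tight $F$-steps, and it has at most one vertex for each nominal. Call a bundle or marked bundle *eligible* if a tight $U$-step joins it to those of the seed. Extend the seed as follows.

1. For each missing nominal $i$, add a vertex with the eligible marked bundle named $i$. It exists by a route for $\langle U\rangle i$. It is unique because each world of $\mathbb T$ has one type named $i$.
2. Add an isolated vertex for every unnamed eligible marked bundle.
3. For each sequence of eligible bundles consisting of at most $m$ tight $F$-steps and then one slack step, add a separate path carrying it. To mark this path, start at the end $S$ of the slack edge for which $S\to_F S'$ holds. Choose an eligible mark there, and propagate outwards.
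4. Repeatedly attach fresh paths to existing vertices. Use every finite sequence of $F$-steps that starts at the vertex's marked bundle and has $2m+1$ tight steps immediately before each slack step. Attach each such sequence to each vertex infinitely often.

Call the seed and the slack edges *sites*. Distinct sites are more than $2m$ apart. For $d\le m$, the *$d$-view* of a vertex records its bundle. If a site lies within distance $d$, it also records the bundles on the shortest path to that site, and either the seed vertex reached or the bundle across the slack edge. Views ignore marks.

Compare the completions of two markings of the same seed. They have the same $m$-views, by 1–4. Moreover, if two vertices have the same $d$-view with $d\ge1$, their neighbors have the same $(d-1)$-views. Indeed, a move towards or within the nearby site can be copied. Any other move is tight, and 4 supplies an outward neighbor with the required bundle. No second site comes into view.

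*Assembling the structures.* To build $\mathcal X_j$, complete each world of $\mathbb P$, giving $(\tau_1,\tau_2)$ the bundle $\{\tau_1,\tau_2\}$ and the mark $\tau_j$. These worlds have depth $0$. The cells of $\mathbb P$, and the singletons of the added vertices, are the cells of level $0$. We enlarge the cells recursively. Let $D$ have level $d$ and contain a vertex carrying $(S,\tau)$.

- If $d<m$, then for each $(S',\tau')$ one tight $K$-step from $(S,\tau)$, complete the one-vertex seed $(S',\tau')$ to a new world of depth $d+1$. Its seed vertex, called its *entry*, joins $D$. Each of its other vertices starts a cell of level $d+1$.
- If $d=m$, add a fresh copy of $\mathbb T$, marked by the identity. Merge $D$ with the cell of $\tau$ in that copy.

Read the letters from the marks. If the profile demands unnamed points, a route for $\langle U\rangle u$ ensures that each world has one. So $\mathcal X_j$ is a structure, and the marks form a homomorphism to $\mathbb T$. Let $h_j$ be the inclusion of $\mathbb P$.

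*The marks are the types.* By Prop. 4, it suffices to fulfil each diamond. This is already done in the copies of $\mathbb T$. Elsewhere, take a successful or advancing route for it. Among the $b$ tight steps before a slack step, some pair of a marked bundle and a state repeats. Iterating that loop, we obtain at least $2m+1$ tight steps.

Now trace the route. Trace $F$-segments by 4, $U$-steps by 1 and 2, and $K$-steps by moving to an entry. After a $U$- or $F$-step, we are at a seed vertex only if it is named. So the level at which $K$-steps are taken never decreases, and it increases at each change of knower.

If the route is successful, the diamond is fulfilled. Otherwise continue with a route for the remaining diamond. If we never succeed in this way, we eventually take a $K$-step at level $m$. Let that step go to the prescribed type in the attached copy of $\mathbb T$. This type contains the remaining diamond, which is fulfilled there.

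*The two structures look alike.* A point in a world of depth $d$ has an address $(x_0,\dots,x_d)$. Here $x_d$ is the point itself, and the world of $x_{l+1}$ was attached to the cell started by $x_l$. For a cell of $\mathbb P$, use a fixed representative.

Call points of $\mathcal X_1$ and $\mathcal X_2$ *$r$-alike* if their worlds have the same depth $d\le m-r$ and, along their addresses, corresponding worlds have the same unmarked seed and corresponding points have the same $r$-view. Such points agree on letters. For $r\ge1$, every step can be answered so as to reach $(r-1)$-alike points:

- For $F$- and $U$-steps, use the facts about views above.
- A $K$-step that stays put, moves within $\mathbb P$, or returns to the point that started the cell is copied.
- A $K$-step to an entry with bundle $S'$ is answered by an entry with the same bundle. One exists because the step between the bundles is tight.

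Since $h_1(y)$ and $h_2(y)$ are $m$-alike, they are $m$-equivalent. ∎

### 4.5 The Second Test: Removing Iteration

**Proposition 9.** *Let $\Gamma$ be normal, and let $\mathbb P$ be the pair frame for its conditions. Then $\Gamma$ is equivalent to a star-free normal operator iff $\Gamma[\lambda_1]$ and $\Gamma[\lambda_2]$ agree. In that case, such an operator can be computed.*

*Proof.* Let $\Gamma$ be equivalent to a star-free normal $\Delta$. We may assume that $\Delta$ mentions only atoms of $\Gamma$: replace the others by $\bot$ in its conditions and leave their values unchanged. By Prop. 1, this preserves equivalence.

Apply Prop. 8 with $m$ above the depths of the conditions of $\Delta$. Then $\Gamma[\lambda_j]=\Gamma[h_j]$, and this agrees with $\Delta[h_j]$ by Prop. 6. But $\Delta[h_1]=\Delta[h_2]$. So $\Gamma[\lambda_1]$ and $\Gamma[\lambda_2]$ agree.

Conversely, suppose they agree. Take $k$ from Prop. 7, and let $\mathbb S$ be the type structure for the hybrid formulas of depth at most $k$ in the relevant letters. Each point of $\mathbb S$ is described by a hybrid formula. Obtain $\Gamma'$ by replacing each condition $\theta$ of $\Gamma$ with the disjunction of the descriptions of those points of $\mathbb S$ where $\theta$ is true.

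For a model $M$, let $\sigma:M\to\mathbb S$ be the type map. Then $\Gamma'[\mathrm{id}]=\Gamma[\sigma]$. By Prop. 4, the points $x$ and $\sigma(x)$ are $k$-equivalent. Hence
$$x\mapsto\big(\mathrm{tp}(x),\mathrm{tp}(\sigma(x))\big)$$
is a homomorphism $M\to\mathbb P$. Composing with it shows that $\Gamma[\mathrm{id}]$ agrees with $\Gamma[\sigma]$. So $\Gamma$ and $\Gamma'$ have results linked by a tracking bisimulation.

Finally, $\Gamma'$ is admissible. Its networks are those of $\Gamma$. Its preconditions and its new $K$ are pulled back from the product of $\mathbb S$ with $\Gamma$. Closing its chains under folding completes the construction. ∎

Agreement here is bisimilarity of finite systems with computable outcomes, since only walks up to the maximal chain length need inspection.

### 4.6 The Third Test: Edge-Conditions

An edge-condition inspects the source world only. All it learns about the target is one of finitely many events, the same for all agents. This is why the last operator of Example 2 cannot be encoded.

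**Proposition 10.** *Let $\Gamma$ be star-free and normal, and consider $\Gamma[\mathrm{id}]$ over its type structure $\mathbb T$. Then $\Gamma$ is equivalent to a hybrid action model iff the following holds for every state $(C,e)$ reachable from an initial state:*

$(*)$ *for all $x,y\in C$ with $xKy$, there is a transition $(C,e)\xrightarrow{x,y}(C,e')$ to a state bisimilar to $(C,e)$.*

*In that case, the action model can be computed.*

*Proof.* In the unfolding of a hybrid action model over $\mathbb T$, reflexivity forces $\theta(f,f)$ to hold throughout each reachable state $(C,f)$. So $(C,f)\xrightarrow{x,y}(C,f)$ whenever $x,y\in C$ and $xKy$. By Prop. 6, an equivalent $\Gamma$ satisfies $(*)$.

Conversely, take as events the bisimilarity classes $[C,e]$ of reachable states, and designate the classes of initial states. The precondition of $[C,e]$ describes the world $C$. Its postconditions and network program are those of a representative $e$. Let $\theta([C,e],[C',e'])$ be the disjunction of the types $x\in C$ such that, for some $y$, the quotient has a transition
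$$[C,e]\xrightarrow{x,y}[C',e'].$$
By $(*)$ at $(C',e')$ and transitivity of the new $K$, this transition then exists for every $y\in C'$ in the cell of $x$.

So the unfolding of this hybrid action model over $\mathbb T$ is the bisimulation quotient of the reachable part of $\Gamma[\mathrm{id}]$. Composing with $\mathrm{tp}$ gives a tracking bisimulation on every model. Admissibility is inherited from the quotient, as in Prop. 9. ∎

Combining the three tests, we obtain:

**Theorem 2.** *Given an admissible GDDL operator, it is decidable whether it is DTML encodable over the models of Def. 1. If it is, an equivalent hybrid action model can be computed.*

*Proof.* For each profile, apply Props. 5, 9 and 10 in turn. Each step either computes an equivalent operator for the next step, or shows that no hybrid action model is equivalent to the input. In the latter case, Theorem 1 excludes every DTML action model. ∎

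The theorem also decides encodability with ground postconditions. Restrict the computed action model so that it changes only facts whose arguments are all named. The restriction can be written with ground postconditions. By Prop. 1, a ground encoding exists iff the restriction is equivalent to the original, and Prop. 6 decides this.

**Theorem 3.** *Over models with exactly $n$ agents, all named, every admissible DTML action model is GDDL encodable. For $n\ge2$, DTML encodability of admissible GDDL operators is EXPTIME-complete.*

*Proof.* On these models, bisimilar points satisfy the same term-modal formulas. So condition 2 of Theorem 1 always holds.

For the upper bound, $F$ is empty, so (T3) is trivial. Condition $(*)$ is also trivial, since a cell meets each world at most once. There are no slack steps, so Props. 7 and 8 hold with bundles of at most two types. The conditions of $\kappa^+$ are Boolean combinations of formulas in $\Phi$, and its relation on types can be computed by reachability. Thus the first two tests can use one type structure of exponential size, and both run in time polynomial in that size.

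For the lower bound, satisfiability in two-agent S5 with common knowledge $\mathsf C$ is EXPTIME-complete, and satisfiable formulas have finite models [18]. This logic embeds in PDL through the programs $U;i?;K$. Given $\varphi$, publicly announce $\varphi\wedge\mathsf Cq$, with $q$ fresh. If $\varphi$ is unsatisfiable, the update is nowhere defined, and so is encodable.

Otherwise, for any $m$, unravel a finite model of $\varphi$ to depth $m+1$, attaching copies of it at the frontier. Make $q$ true everywhere, or false at just one world at distance $m+1$. The two pointed models agree up to modal depth $m$, but the update is defined only on the first. So no term-modal preconditions define its domain. ∎

## 5 Final Remarks

On finite epistemic networks with rigid names, DTML and GDDL are incomparable, and their common part is the class of hybrid action models. Theorem 2 therefore makes the encoding method of [1] automatic for GDDL: it finds an encoding whenever one exists. By Theorem 1, the encoded update then has reduction axioms within the hybrid language itself.

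Props. 7 and 8 also concern the static languages. For a fixed profile, a hybrid formula separates two PDL formulas iff no pair in $\mathbb P$ contains them in its respective components. So separation and definability are decidable on these models, with the quantifier $U$ present.

Some questions remain. We have not determined the complexity of Theorem 2 when unnamed agents are allowed. We have not treated the subclass of models in which agents know their neighbors, as in [5], since our covers do not preserve that property. Finally, a comparison covering the non-rigid names of [1] would first require a version of GDDL that has them.
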